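# Over-Alignment Costs Half the Data: The Exact Error Exponent Across Feature Learning Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The initialization scale of a neural network sets its feature learning strength (FLS), and intermediate strengths often generalize best. For two-layer ReLU networks on Gaussian mixtures, Yeom, Ha and Lee (2026) explain this with an upper bound on the excess error of an effective linear predictor. An upper bound, however, cannot show that the error is non-monotone. In this work, we determine the exact exponential rate of the excess error of the trained network itself, as an explicit function of the scale. The result holds for wide networks in a high-dimensional limit, and it does not require orthogonally separable data. Intermediate scales attain the minimax exponent. Small scales attain only the exponent of half the sample, and large scales have exponent zero. We locate both transitions with their constants, and show that the gain disappears below a width threshold.

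## 1. Introduction

An overparameterized network can fit its training set in many ways, and the solution that gradient methods select depends on the initialization. The scale of the initialization is especially influential. At a large scale the network behaves like a kernel method, whereas at a small scale its features change substantially (Chizat et al., 2019; Woodworth et al., 2020). The inverse of the output scale is therefore called the *feature learning strength* (FLS).

Yeom et al. (2026) observed that the test accuracy of deep classifiers peaks at an intermediate FLS. Their main theorem concerns a two-layer ReLU network stopped at a target training risk. It bounds the excess error by an *over-alignment* term plus an *over-fitting* term, which move in opposite directions with the scale.

This account has three gaps. It has no lower bound, so it does not prove that an optimal FLS exists. It concerns a linear predictor built from the neurons of one class, and not the network. Finally, it assumes orthogonal separability, whose removal the authors leave open.

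**Contribution.** We study two questions in the same model.

> - **Q1.** Is the error of the trained network really smallest at an intermediate FLS?
> - **Q2.** If so, where is the optimum, and how large is the gain?

We answer both with one formula (Theorem 4.4). If $R$ is the minimax error exponent and $\alpha$ is the initialization scale, then

$$\text{excess error}=\exp\big(-R\,[\,1-\mathsf{OA}(\alpha)-\mathsf{OF}(\alpha)+o(1)\,]\big),$$

where $\mathsf{OA}$ is explicit and non-increasing, and $\mathsf{OF}$ is explicit and increasing.

For **Q1**, the answer is yes when the width is much larger than $R$ (Corollary 4.5). When the width is much smaller than $R$, no scale has a better exponent than vanishing initialization (Proposition 4.6). For **Q2**, the formula gives the whole window of optimal scales. Moving into this window from vanishing initialization improves the exponent exactly as much as doubling the training set.

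**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard normal CDF, and $(a)_+=\max(a,0)$. On $\mathbb R^n$, let $\langle u,u'\rangle_n=u^\top u'/n$ and $\|u\|_n=\|u\|/\sqrt n$, and let $\mathrm{av}(u)$ be the mean entry. Products of vectors are entrywise. The relation $a\ll b$ means $a=o(b)$, and $\lesssim,\asymp$ hide constants.

## 2. Related Work

**FLS and training dynamics.** On orthogonally separable data, a small initialization makes every surviving neuron specialize to one class (Phuong & Lampert, 2021; Min et al., 2024). We quantify specialization without this assumption and compute its statistical cost. We borrow two ideas from work on benign overfitting. One is to track the coefficients of each neuron on the training samples (Cao et al., 2022). The other is to keep the loss derivatives comparable across samples (Chatterji & Long, 2021; Frei et al., 2022).

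**Feature learning and generalization.** The closest work is Yeom et al. (2026), from which we take the model, the question and the names of the two effects. It is known that the random initial function harms lazy networks (Geiger et al., 2020), and Petrini et al. (2022) argue that sparse learned features can hurt in regression. Shang et al. (2024) find how the output-layer scale of a ReLU CNN changes the threshold between vanishing and constant error.

**Gaussian mixture classification.** Frei et al. (2022) prove exponential error bounds for two-layer networks, with an unspecified constant in the exponent. Such bounds cannot detect over-alignment, which changes that constant by a factor of at most two. The exponent $R$ is familiar from minimax theory (Ndaoud, 2022; Minsker et al., 2021). Buna et al. (2026) prove minimax rates for early-stopped gradient descent on linear models.

## 3. Problem Formulation

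### 3.1 Formulation

**Data model.** We observe $n$ independent samples $x_i=y_is+\sigma z_i$. Here $y_i$ is a uniform sign, $z_i\sim\mathcal N(0,\mathbf I_d)$ is independent of it, and $\|s\|=1$. The Bayes error is $\mathcal E^*=\Phi(-1/\sigma)$.

**Network and FLS.** The network is $f(x)=\sum_{j=1}^h v_j(\langle w_j,x\rangle)_+$. It starts from

$$w_j(0)=\alpha\mathsf W_j,\qquad v_j(0)=k_j\|w_j(0)\|,$$

with independent $\mathsf W_j\sim\mathcal N(0,\mathbf I_d)$ and uniform signs $k_j$. A smaller $\alpha$ means a larger FLS.

**Training.** Both layers follow the Clarke gradient flow of $\hat L=\frac1n\sum_i\ell(y_if(x_i))$, where $\ell(m)=\log(1+e^{-m})$. Our results hold for every solution of this inclusion. We fix $\eta\in(0,\log2)$ and stop when $\hat L\le\eta$ for the first time. The population error of the stopped network is

$$\mathcal E(\alpha)=\Pr_{x,y}\big(yf(x)\le0\big).$$

### 3.2 Key definitions

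The difficulty of the task is described by

$$\gamma=\frac{\sigma^2d}{n},\qquad R=\frac1{2\sigma^2(1+\gamma)},\qquad \rho=\frac{1+\gamma}{1+2\gamma}\in\big(\tfrac12,1\big).$$

Replacing $n$ by $n/2$ turns $R$ into $\rho R$.

**Assumption 3.1.** As $n\to\infty$, we have $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$, and

$$\log(nh)\ll R,\qquad \log n\ll h,\qquad \log h\ll n .$$

This assumption is in force throughout. Let $m_\eta>0$ solve $\ell(m_\eta)=\eta$. We measure the scale by

$$\kappa=\alpha^2\sigma dh,\qquad \vartheta=(1+2\gamma)\,\kappa/m_\eta .$$

With $\beta=1/\gamma$ and $\delta=\sqrt{n/d}$, we have

$$\beta=O(1),\qquad R=\frac{\beta^2}{2\delta^2(1+\beta)},\qquad \delta\asymp\frac\beta{\sqrt R},\qquad \kappa\asymp\beta\vartheta. \tag{1}$$

Let $A$ have columns $a_i=y_ix_i/(\sigma\sqrt d)$, and put $g_j=k_j\mathsf W_j$. Since the first-layer updates lie in the span of the data, we can write

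$$k_jw_j(t)=\alpha\big(g_j+Ac_j(t)\big),\qquad \nu_j=\frac{\|w_j\|}{\alpha\sqrt d},\qquad b_j=\beta\,\mathrm{av}(c_j).$$

The matrix $\mathbf C\in\mathbb R^{h\times n}$ has rows $c_j$. For $k\in\{+,-\}$, let $I_k=\{i:y_i=k\}$, $n_k=|I_k|$ and $J_k=\{j:k_j=k\}$. The indicator vector of $I_k$ is $1_k$.

## 4. Theoretical Analysis

We first describe the stopped network in three ranges of scales, and then turn these descriptions into error exponents. The proofs are in the Appendix.

The lemmas hold on an event $\Omega$ that does not depend on $\alpha$ and has probability tending to one. They apply along any sequence of outcomes in $\Omega$, scales and solutions. Each asserts that training stops in finite time, and describes the stopping time uniformly in $j$.

### 4.1 Dynamics under weak and moderate feature learning

**Lemma 4.1.** *Suppose $\vartheta\gtrsim1$ and $\kappa\ll\sqrt{h/\log n}$. There are $c_{\rm own},c_{\rm opp}\ge0$ with the following properties. Let $\bar{\mathbf C}_{ji}$ equal $c_{\rm own}$ if $k_j=y_i$ and $c_{\rm opp}$ otherwise, and let $b=\beta(c_{\rm own}+c_{\rm opp})/2$. Then*

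$$\|\mathbf C-\bar{\mathbf C}\|=o(\sqrt{nh}/\kappa),\qquad \|c_j\|_n=O(1/\kappa),\qquad \nu_j-\nu_j(0)=o(b).$$

*Moreover $b\asymp1/\vartheta$, and $b\vartheta\to2$ if $\vartheta\to\infty$.*

**Lemma 4.2.** *Suppose $\kappa\to\infty$ and $d\gg n^2$. Then*

$$\|c_j\|_n+|\nu_j-\nu_j(0)|=O\big(1/\kappa+\sqrt{\log n/h}\big).$$

The number $b$ compares the learned part of a test pre-activation with its random initial part. In Lemma 4.1, the learned part does not dominate.

### 4.2 Specialization under strong feature learning

**Lemma 4.3.** *Suppose that either (a) $R^{-1/2}\lesssim\vartheta\ll1$, or (b) $\vartheta\ll R^{-1/2}$ and $d\gg n^2$. Then there are $\tau_j>0$ such that*

$$\|c_j-\tau_j1_{k_j}\|_n=o(\tau_j).$$

*In case (a), $\nu_j=(1+o(1))\nu$ and $b_j=(1+o(1))b$ for numbers $\nu,b$ independent of $j$. Here $b\asymp1/\vartheta$, and $b\vartheta\to2$ if $\vartheta\gg R^{-1/2}$. In case (b), $\min_jb_j\gg\sqrt R$.*

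Thus, to leading order, each neuron learns from the samples of its own class only.

### 4.3 Over-alignment vs. over-fitting

For $h>R$, put $\Lambda=\sqrt{2\log(h/R)}$ and $N=(1-1/\pi)\,\vartheta^2R/h$. Define

$$\mathsf{OA}(\alpha)=\Big(1-\rho\big(1+\tfrac12\vartheta\Lambda\big)^2\Big)_+,\qquad \mathsf{OF}(\alpha)=\frac N{1+N}.$$

These terms measure losses in the exponent. They differ from the cone-based terms of the same names in Yeom et al. (2026).

**Theorem 4.4.** *Suppose that Assumption 3.1 holds and $h\gg R$. With probability tending to one, training stops in finite time and*

$$-\frac1R\log\big(\mathcal E(\alpha)-\mathcal E^*\big)=1-\mathsf{OA}(\alpha)-\mathsf{OF}(\alpha)+o(1), \tag{2}$$

*uniformly over all solutions and all $\alpha$ with $R^{-1/2}\le\vartheta\le\sqrt h\,(R\log n)^{-1/4}$. If also $d\gg n^2$, this holds uniformly over all $\alpha>0$.*

The first range already contains both transitions. The right side of (2) is $\rho+o(1)$ at its lower end, $1+o(1)$ at $\vartheta=1$, and $o(1)$ at its upper end.

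**Corollary 4.5.** *Under the assumptions of Theorem 4.4, and for the scales it covers:*

1. *The excess error is $e^{-(1+o(1))R}$ if and only if*
$$\big(2(\rho^{-1/2}-1)-o(1)\big)/\Lambda\ \le\ \vartheta\ \ll\ \sqrt{h/R}.$$
*This exponent is optimal: every learning rule has expected error at least $e^{-(1+o(1))R}$ for some $s$.*
2. *The excess error is $e^{-(1+o(1))\rho R}$ if $\vartheta\ll1/\Lambda$, and $e^{-o(R)}$ if $\vartheta\gg\sqrt{h/R}$.*
3. *If $\vartheta\ll R^{-1/2}$, the effective linear predictor $\sum_{j\in J_+}v_jw_j$ also has excess error $e^{-(1+o(1))\rho R}$.*

**Over-alignment.** The network compares the responses of its two groups of neurons, and this comparison pools the two class means. Under strong feature learning, a positive test point can switch off every positive neuron at once. This event is governed by the positive class mean alone, which is estimated from $n/2$ samples. At an intermediate FLS, the random initial weights keep some neurons active, so the comparison still works.

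The loss appears at $\vartheta\asymp1/\Lambda$, where each neuron has moved by only an $O(\Lambda/\sqrt R)=o(1)$ fraction of its norm. It therefore precedes angular alignment.

**Over-fitting.** At a large scale, the random initial function survives on test points as extra noise. Its variance is $N$ times that of the learned part.

**Comparison with prior work.** The bound in Theorem 5.6 of Yeom et al. (2026) contains an additive term of order $\eta/\sigma$. Since $\sigma\to0$ under Assumption 3.1, that bound eventually exceeds one, while (2) gives matching upper and lower exponents.

Their "moderate" and "high-dimensional" regimes have $\sigma^{-2}\asymp\sqrt{d\log n}$ and $d\gtrsim n^2\log n$. In both, $\gamma\gtrsim1$ and $R\asymp n\log n$, so (2) covers every $\alpha>0$ when $n\log n\ll h=e^{o(n)}$. Their discussion places the trade-off in the moderate regime only. For the network, the relative loss $1-\rho$ is in fact largest in the high-dimensional regime, where it tends to $1/2$.

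Orthogonal separability may also fail badly. Take $d=n^3$, $\sigma^{-2}=n^{5/4}$ and $h=n$. About half of the pairs then have $y_iy_l\langle x_i,x_l\rangle<0$. The excess error is $e^{-(1/4+o(1))\sqrt n}$ as $\alpha\to0$, and $e^{-(1/2+o(1))\sqrt n}$ at $\vartheta=1$.

**Ties.** We count $f(x)=0$ as an error. Our bounds hold for each class separately, so resolving ties by a coin flip or a fixed label leaves (2) unchanged.

### 4.4 Transferring the optimal FLS

The choice $\vartheta=1$, that is,

$$\alpha_\star^2=\frac{m_\eta}{\sigma dh\,(1+2\sigma^2d/n)},$$

attains the optimal exponent at every width and sample size covered by Theorem 4.4. This supports the $1/h$ scaling of the output multiplier proposed by Yeom et al. (2026). The benefit of tuning does not extend to narrow networks.

**Proposition 4.6.** *Suppose that Assumption 3.1 holds, $d\gg n^2$ and $h\ll R$. With probability tending to one, $\mathcal E(\alpha)-\mathcal E^*\ge e^{-(1+o(1))\rho R}$ for all $\alpha>0$. The exponent $\rho R$ is attained when $\vartheta\ll R^{-1/2}$.*

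## 5. Conclusion

We computed the error exponent of a two-layer ReLU network as a function of its initialization scale. For wide networks an optimal range of FLS exists, and it is statistically optimal. Stronger feature learning wastes up to half of the sample, while weaker feature learning lets the initial function hide the signal.

**Limitations and future directions.** Unlike the bound of Yeom et al. (2026), our result is asymptotic. It does not resolve factors $e^{o(R)}$, so it does not rank the scales inside the optimal window. We do not treat $\gamma\to0$, widths $h\asymp R$, or anisotropic noise. The extreme scales require $d\gg n^2$.

## Appendix A. Proofs for Section 4

### A.1 Conventions and basic identities

Let $\Omega$ be the event on which Lemma B.1 holds, together with the parts of Lemmas B.2 and B.3 that apply to the given width. To prove a uniform statement on $\Omega$, it suffices to prove it along every sequence of outcomes, scales and solutions. We may pass to subsequences, so we assume that all ratios we compare converge in $[0,\infty]$. Constants $c,C$ depend only on $\gamma_0$ and $\eta$.

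**Equations of motion.** By Clarke's sum and chain rules, every solution obeys the usual gradient formulas almost everywhere, with gates $\chi_{ji}\in[0,1]$. A gate equals $1$ if $\langle w_j,x_i\rangle>0$ and $0$ if $\langle w_j,x_i\rangle<0$. These formulas conserve $v_j^2-\|w_j\|^2$ and give $|\dot v_j|\le|v_j|\max_i\|x_i\|$. Hence $v_j=k_j\|w_j\|\neq0$ at all times (Du et al., 2018; Boursier et al., 2022).

Put $\varphi_+(a)=\max(a,0)$ and $\varphi_-(a)=\min(a,0)$. With $\xi=yx/(\sigma\sqrt d)$,

$$yf(x)=\frac\kappa h\sum_j\nu_j\,\varphi_{k_jy}\big(\langle g_j+Ac_j,\xi\rangle\big). \tag{3}$$

Write $K=A^\top A=\mathbf I+\frac\beta n11^\top+\Delta$ and $G_j=A^\top g_j$. The signed training pre-activations are

$$q_j=G_j+Kc_j=G_j+c_j+b_j1+\Delta c_j. \tag{4}$$

Call $(j,i)$ an *own* pair if $k_j=y_i$, and an *opposite* pair otherwise. If $q_{ji}>0$, an own gate is $1$ and an opposite gate is $0$. If $q_{ji}<0$, the reverse holds.

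Let $m_i=y_if(x_i)$ and $\lambda_i=1/(1+e^{m_i})$. After multiplying time by $\sigma d/n$,

$$\dot c_j=\nu_j\lambda\chi_j,\qquad \dot\nu_j=\delta^2\langle\lambda\chi_j,q_j\rangle_n,\qquad \dot m=\frac\kappa h\sum_j\big[\nu_j^2\,\chi_j\,K(\lambda\chi_j)+\dot\nu_j\chi_jq_j\big]. \tag{5}$$

The last identity uses that $\dot q_{ji}=0$ almost everywhere on $\{q_{ji}=0\}$. In particular, $c_{ji}$ and $b_j$ are nonnegative and non-decreasing.

**An a priori bound.** Define a clock by $d\tau=\|\lambda\|_n\,dt$, and let $p=\lambda/\|\lambda\|_n$. Primes denote $\tau$-derivatives. Lemma B.1 gives $\|\Delta\|\le C\delta$, $\|G_j\|_n\le C$ and $\nu_j(0)=1+o(1)$. By (5), $\|c_j'\|_n\le\nu_j$ and $|\nu_j'|\le C\delta^2(1+\|c_j\|_n)$. A continuity argument then gives, for $\tau=o(1/\delta)$,

$$\|c_j\|_n\le2\tau,\qquad |\nu_j-\nu_j(0)|\le C\delta^2\tau(1+\tau),\qquad \|m-m(0)\|_n\le C\kappa\tau. \tag{6}$$

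### A.2 Proof of Lemma 4.1

We work on $0\le\tau\le\bar\tau:=8m_\eta/\kappa$. By (1), $\beta\bar\tau=O(1)$ and $\delta\bar\tau=o(1)$. Lemma B.1(f) gives $\|m(0)\|_\infty=o(1)$, so $\|m\|_n\le C$ by (6). Hence $\|\lambda\|_n\ge c$, the clock reaches $\bar\tau$, and $p_i\le C$. Also $\nu_j-\nu_j(0)=o(\beta\bar\tau)$. Define

$$Y(\tau)=\int_0^\tau\mathrm{av}|p-1|,\qquad D_{ji}(\tau)=\int_0^\tau|\nu_jp_i-1|,\qquad e_{ji}(\tau)=\int_0^\tau|(\Delta c_j')_i| .$$

Then $\mathrm{av}(D_j)\le2Y+o(\bar\tau)$ and $\|e_j\|_n\le C\delta\bar\tau=o(1)$.

**Step 1: the gates.** Set

$$\tilde c_{ji}(\tau)=\begin{cases}\int_0^\tau\mathbb 1[G_{ji}+b_j(r)>0]\,dr&\text{for own pairs},\\[2pt] \int_0^\tau\mathbb 1[G_{ji}+r+b_j(r)<0]\,dr&\text{for opposite pairs}.\end{cases}$$

Consider an own pair. If $G_{ji}+b_j(\tau)>e_{ji}(\tau)$, its gate is $1$ by (4). If $G_{ji}+b_j(\tau)+e_{ji}(\tau)=-\epsilon<0$, then $q_{ji}\le c_{ji}-\epsilon$ on $[0,\tau]$. In that case $c_{ji}$ cannot leave zero, and the gate is $0$. The remaining indices $i$ form an $o(1)$ fraction, by Lemma B.1(d) and $\|e_j\|_n=o(1)$.

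For an opposite pair, $\tilde c_{ji}=\min(\tau,r_0)$, where $r_0=\inf\{r\ge0:G_{ji}+r+b_j(r)\ge0\}$. We claim that $|c_{ji}-\tilde c_{ji}|\le D_{ji}+e_{ji}$.

- *Upper bound.* We always have $c_{ji}(r)\le r+D_{ji}(r)$. On $[r_0,\tau]$ we have $q_{ji}\ge c_{ji}-r_0-e_{ji}(\tau)$. So there $c_{ji}$ cannot grow while it exceeds $r_0+e_{ji}(\tau)$.
- *Lower bound.* Suppose $r_1=\min(\tau,r_0)>0$. On $[0,r_1]$ we have $q_{ji}\le c_{ji}-r_1+e_{ji}(\tau)$. Either $c_{ji}$ reaches $r_1-e_{ji}(\tau)$, or the gate stays open and $c_{ji}(r_1)\ge r_1-D_{ji}(\tau)$.

The two kinds of pairs together give

$$\mathrm{av}|c_j-\tilde c_j|\le CY+o(\bar\tau). \tag{7}$$

**Step 2: a scalar equation.** Let $b(\tau)$ solve

$$b'=\tfrac\beta2\big[\Phi(b)+\Phi(-\tau-b)\big],\qquad b(0)=0 .$$

Then $\beta/4\le b'\le\beta/2$. By (7) and Lemma B.1(d), $b_j$ satisfies the integral form of this equation up to $C\beta Y+o(\beta\bar\tau)$. Since $\beta\bar\tau=O(1)$, Grönwall's inequality gives $|b_j-b|\le C\beta Y+o(\beta\bar\tau)$.

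Define $c_j^*$ as $\tilde c_j$ with $b$ in place of $b_j$, and put $q_j^*=G_j+c_j^*+b1$. Lemma B.1(d) gives $\mathrm{av}|\tilde c_j-c_j^*|\le\int_0^\tau(|b_j-b|+o(1))$. Therefore

$$\mathrm{av}|c_j-c_j^*|+\mathrm{av}|q_j-q_j^*|\le CY+o(\bar\tau). \tag{8}$$

**Step 3: the margins.** The derivative of $\varphi_{k_jy_i}(q^*_{ji})$ is $(1+b')(c^*_{ji})'$. By Lemma B.1(d), the average of $(c_{ji}^*)'$ over $j$ is $b'/\beta+o(1)$. So (3), (6) and (8) give

$$\mathrm{av}|m-m^*1|\le C\kappa Y+o(1),\qquad m^*(\tau):=\frac\kappa\beta\int_0^\tau b'(1+b').$$

Let $\lambda^*=1/(1+e^{m^*})\ge c$. Both $\mathrm{av}|\lambda-\lambda^*1|$ and $|\|\lambda\|_n^2-\lambda^{*2}|$ are at most $\mathrm{av}|m-m^*1|$. Hence $Y'\le C\kappa Y+o(1)$. As $\kappa\bar\tau=8m_\eta$, this gives $Y=o(\bar\tau)$.

It follows that $\hat L=\ell(m^*)+o(1)$. Since $\kappa/4\le(m^*)'\le C\kappa$, training stops at some $\tau\asymp1/\kappa$ below $\bar\tau$, with $m^*(\tau)=m_\eta+o(1)$.

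**Step 4: conclusion.** Take $c_{\rm own}=\int_0^\tau\Phi(b(r))\,dr$ and $c_{\rm opp}=\int_0^\tau\Phi(-r-b(r))\,dr$. The entries of $\mathbf C$ and $\mathbf C^*$ are $O(\bar\tau)$, so (8) gives $\|\mathbf C-\mathbf C^*\|_F=o(\bar\tau\sqrt{nh})$. Integrating Lemma B.1(e) on each of the four blocks gives $\|\mathbf C^*-\bar{\mathbf C}\|=o(\bar\tau\sqrt{nh})$.

Finally, $b\asymp\beta\tau\asymp1/\vartheta$ and $|b'-\beta/2|\le\beta\tau$. If $\vartheta\to\infty$, then $m^*=(1+o(1))\kappa b(2+\beta)/(2\beta)$, which means $b\vartheta\to2$. ∎

### A.3 Proof of Lemma 4.2

Here $\delta\sqrt n=o(1)$. For $\tau\le1$, (4) and (6) give $q_{ji}\ge G_{ji}-C\delta\sqrt n$. By Lemma B.1(d), every sample therefore keeps at least $h/5$ open own gates. We also have

$$(K(p\chi_j))_i\ge p_i\chi_{ji}-C\delta\sqrt n,\qquad |\nu_j'q_{ji}|\le C\delta^2\sqrt n .$$

So (5) gives $m_i'\ge\kappa(p_i/6-o(1))$. A sample of smallest margin has $p_i\ge1$, so $\min_im_i$ grows at rate at least $\kappa/7$.

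Before stopping, $\min_im_i\le m_\eta$, so the clock runs at speed at least $c/\sqrt n$. Training thus stops by $\tau=7(m_\eta+\|m(0)\|_\infty)/\kappa$. By Lemma B.1(f), this is $O(1/\kappa+\sqrt{\log n/h})=o(1)$. Now apply (6). ∎

### A.4 Proof of Lemma 4.3

Put $\epsilon_0=\kappa+\delta=o(\beta)$ and $\omega_j=\|\mathbb 1[q_j\le0]\|_n$. Note that $\|\chi_j-1_{k_j}\|_n\le\omega_j$.

**Step 1: early specialization.** Let $\tau_0=(\beta\epsilon_0)^{-1/2}$, so that $\beta\tau_0\to\infty$ and $\epsilon_0\tau_0\to0$. For $\tau\le\tau_0$, (6) gives $\|m\|_n=o(1)$. Hence $\hat L=\log2+o(1)$ and $\|\nu_jp-1\|_n=o(1)$.

Own gates with $G_{ji}>|(\Delta c_j)_i|$ are open, and $\|\Delta c_j\|_n=o(1)$. So $b_j'\ge\beta/5$. By (4),

$$\omega_j\le(\|G_j\|_n+\|\Delta c_j\|_n)/b_j\le C/(\beta\tau).$$

Integrating $\|c_j'-1_{k_j}\|_n\le\min(1,C/(\beta\tau))+o(1)$ gives $\|c_j-\tau_01_{k_j}\|_n=o(\tau_0)$ at clock value $\tau_0$. Let $t_0\asymp\tau_0$ be the corresponding time.

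**Step 2: stability while the margins are bounded.** The two classes may be learned at different times, so each gets its own clock. Let $\bar\lambda_k$ be the mean of $\lambda$ on $I_k$. For $t\ge t_0$ and $j\in J_k$, define

$$u_k=\tau_0+\int_{t_0}^t\bar\lambda_k,\qquad \tau_j=\tau_0+\int_{t_0}^t\nu_j\bar\lambda_k,\qquad r_j=c_j-\tau_j1_k,$$

$$X_k=\max_{j\in J_k}\Big(\frac{\|r_j\|_n}{\tau_j}+\frac1{\sqrt{\beta\tau_j}}\Big),\qquad M_k=\frac\kappa h\sum_{j\in J_k}\tau_j(1+\delta\tau_j).$$

Both $X_k$ and $M_k$ are $o(1)$ at $t_0$. While $X_\pm$ stay below a small constant, the following three estimates hold.

*Gates.* We have $b_j\ge\beta\tau_j/3$, and $\|\Delta1_k\|_\infty=o(\beta)$ by Lemma B.1(b). Thus $q_{ji}\ge\beta\tau_j/4+G_{ji}+(\Delta r_j)_i$, and

$$\omega_j\le\frac{C(1+\delta\|r_j\|_n)}{\beta\tau_j}=o(X_k). \tag{9}$$

*Norms.* Expand $\nu_j^2=\nu_j(0)^2+\delta^2(2\langle G_j,c_j\rangle_n+\langle c_j,Kc_j\rangle_n)$. With $\delta_1=\delta\sqrt{2+\beta}/2$, this gives

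$$\frac{d\tau_j}{du_k}=\nu_j=\sqrt{1+\delta_1^2\tau_j^2}\,\big(1+O(X_k+\delta+n^{-1/3})\big). \tag{10}$$

So $\tau_j\gtrsim u_k$ always, and $\tau_j\asymp u_k$ while $\delta u_k\le1$. Define $d\varsigma_k=(\delta+1/u_k)\,du_k$ with $\varsigma_k(t_0)=0$. Then $d\log\tau_j\asymp d\varsigma_k\asymp d\log M_k$.

*Margins.* On $I_k$ and for $j\in J_k$, the vector $q_j$ differs from the constant $\tau_j(1+\beta n_k/n)$ by at most $C(1+\delta\tau_j+\|r_j\|_n)$ in $\|\cdot\|_n$. For the other neurons, (4) gives $\|\varphi_-(q_j)\|_n\le C(1+\delta\tau_j)$. Put

$$\bar m_k=\frac\kappa h\Big(1+\frac{\beta n_k}n\Big)\sum_{j\in J_k}\nu_j\tau_j\asymp M_k .$$

Using $(1+a)^2\le1+2a(1+a)$, we obtain

$$\|(m-\bar m_k)1_k\|_n\le C\big(M_kX_k+\kappa+\delta M_k+\delta M_{-k}\big). \tag{11}$$

The last term is absent if $\omega_j=0$ for all $j\in J_{-k}$.

Fix a large constant $B$, and let $t_B$ be the first time that $\max_kM_k=B$. Constants with subscript $B$ may depend on it. Before $t_B$, (11) gives $\bar\lambda_k\ge c_B$. By (5), (9) and (11),

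$$\frac{d\|r_j\|_n}{d\tau_j}\le\|(\lambda/\bar\lambda_k-1)1_k\|_n+\frac{\omega_j}{\bar\lambda_k}\le C_B(M_kX_k+\epsilon_0)+o(X_k). \tag{12}$$

At a maximizing neuron, $dX_k/d\log\tau_j\le-X_k/2+d\|r_j\|_n/d\tau_j$. Therefore

$$dX_k\le(-cX_k+C_B\epsilon_0)\,d\varsigma_k+C_BX_k\,dM_k .$$

Since $M_k\le B$, Grönwall's inequality yields

$$X_k\le C_B\big(X_k(t_0)e^{-c\varsigma_k}+\epsilon_0\big)=o(1). \tag{13}$$

This closes the continuity argument up to $t_B$. Since $\bar\lambda_k\ge c_B$, the time $t_B$ is finite, and $u_k\asymp_Bt$ on $[t_0,t_B]$.

In case (a), $\kappa\gtrsim\delta$ and $M_k\gtrsim\kappa u_k$, so $\delta t_B=O(1)$.

In case (b), $\kappa\ll\delta$ and $\epsilon_0=o(n^{-1/2})$. At the earlier of $t_B$ and the stopping time we have $\max_kM_k\ge c$, by (11) and $\eta<\log2$. Hence some $\delta\tau_j$ tends to infinity. By (10), so does $\delta t$, and then so does $\min_j\delta\tau_j$. From then on,

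$$\min_j\beta\tau_j\gg\sqrt R. \tag{14}$$

**Step 3: the classes are learned together.** Suppose that we are in case (a), or in case (b) with $\delta t_B\le n^{1/4}$. Then $(\epsilon_0+n^{-1/3})\delta t_B\to0$. Write $\hat u_k=\min(u_k,1/\delta)$. By (13),

$$\int(X_k+\epsilon_0+n^{-1/3})\,du_k=o(\hat u_k).$$

Integrating (10) gives $\operatorname{arsinh}(\delta_1\tau_j)=\delta_1u_k+o(\delta\hat u_k)$. Hence, up to factors $1+o(1)$,

$$\tau_j=\frac{\sinh(\delta_1u_k)}{\delta_1},\qquad \nu_j=\cosh(\delta_1u_k),\qquad \bar m_k=\mathcal M(u_k):=\frac{\kappa(2+\beta)}{8\delta_1}\sinh(2\delta_1u_k).$$

By (11), $dt/du_k=1+e^{\mathcal M(u_k)}+o(M_k)+O(\epsilon_0)$. Also $\int M_k\,du_k\le C_B\hat u_k$, because $dM_k\asymp M_k\,d\varsigma_k$. For both classes, then,

$$t-t_0=\int_{\tau_0}^{u_k}\big(1+e^{\mathcal M(u)}\big)\,du+o(\hat u_k).$$

The integrand is at least $2$, so $u_+-u_-=o(\hat u_+)$. Thus all $\tau_j$ agree up to a factor $1+o(1)$, as do all $\nu_j$, and $\hat L=\ell(\mathcal M(u_+))+o(1)$.

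For large $B$, training therefore stops before $t_B$, with $\mathcal M(u_+)=m_\eta+o(1)$. Since $b_j=(1+o(1))\beta\tau_j/2$, this says $b\nu\vartheta\to2$, where $\nu=\sqrt{1+\Theta(b^2/R)}$. This proves case (a). Together with (14), it also proves case (b) when $\delta t_B\le n^{1/4}$.

**Step 4: one class may be learned first.** It remains to treat case (b) with $\delta t_B>n^{1/4}$. Put $\epsilon_1=\epsilon_0+1/n=o(n^{-1/2})$. By (10) and (13), both $X_k$ and $1/(\delta\tau_j)$ are $O(\epsilon_1)$ at $t_B$. We show that $X_k=O(\epsilon_1)$ at all later times.

While $X_\pm\le n^{-1/2}$, (9) gives $\omega_j<n^{-1/2}$, which forces $\omega_j=0$. Then all $q_{ji}$ are positive and the two classes decouple. In particular, (11)–(13) remain valid for class $k$ until $M_k=B$.

Let $\Pi$ restrict a vector to $I_k$ and subtract its mean there, and put $Z=\|\Pi m\|_n$. When $M_k$ reaches $B$, (11) gives $Z=O(\epsilon_1)$. At that time the unit vectors $\hat w_j=k_jw_j/\|w_j\|$, $j\in J_k$, are within $O(X_k+1/(\delta\tau_j))=O(\epsilon_1)$ of the direction of $A1_k$. Their mutual distances do not grow afterwards, because

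$$\frac d{dt}\langle\hat w_j,\hat w_l\rangle=\big(1-\langle\hat w_j,\hat w_l\rangle\big)\,\frac{\langle\hat w_j+\hat w_l,A(\lambda1_k)\rangle}{\sqrt d}\ge0 .$$

Put $\pi_j=\delta q_j/\nu_j=\sqrt nA^\top\hat w_j$ and $V_j=\kappa\nu_j^2/(h\delta)$, and let $V=\sum_{J_k}V_j\asymp M_k\ge B$. On $I_k$, (3) and (5) become

$$m=\sum_{J_k}V_j\pi_j,\qquad \dot m=\delta\sum_{J_k}V_j\big[K(\lambda1_k)+\langle\lambda1_k,\pi_j\rangle_n\pi_j\big].$$

Here $\|\pi_j\|_n\le C$. Since the $\pi_j$ are within $O(\epsilon_1)$ of each other, $\|\Pi\pi_j\|_n\le Z/V+O(\epsilon_1)$.

While $Z\le n^{-1/2}$, the margins in $I_k$ are within $1$ of their mean, and so they are positive. On their range, $1/(1+e^m)$ and the absolute value of its derivative are both of order $\bar\lambda_k$. Hence $\langle\Pi m,\lambda\rangle_n\le-c\bar\lambda_kZ^2$ and $\|\Pi\lambda\|_n\le C\bar\lambda_kZ$. As $\Pi$ annihilates the rank-one part of $K$,

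$$\dot Z\le\delta V\bar\lambda_k\big[-cZ+CZ/V+O(\epsilon_1)\big],$$

with $c,C$ independent of $B$. For large $B$, this keeps $Z=O(\epsilon_1)$. The first inequality in (12) gives $d\|r_j\|_n/d\tau_j\le CZ$, so $X_k=O(\epsilon_1)$ as well. Both continuity arguments therefore close.

Finally, $u_k\to\infty$ as $t\to\infty$. Otherwise the margins of class $k$ would stay bounded, and $\dot u_k=\bar\lambda_k$ would be bounded below. So all margins diverge and training stops. With (14), this proves case (b). ∎

### A.5 Proof of Theorem 4.4

We condition on $y=+1$. The other class is identical, since flipping all $y_i$ and $k_j$ while keeping $a_i,g_j$ preserves their joint law and the dynamics. As $\mathcal E^*\le e^{-(1+\gamma_0)R}$, it suffices to prove (2) with $\mathcal E(\alpha)$ in place of the excess error.

We have $\xi\sim\mathcal N(\mu,\mathbf I/d)$ with $\mu=s/(\sigma\sqrt d)$. Call an event *negligible* if its probability over $\xi$ is $O(e^{-2R})$. Estimates involving $\xi$ below hold outside a negligible event. Define

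$$\bar a_k=\frac2\beta A1_k,\qquad U_k=\langle\bar a_k,\xi\rangle,\qquad S=\frac{U_++U_-}2,\qquad \zeta_j=\frac{\langle g_j,\xi\rangle}{\|\xi\|},$$

$$H=\frac1{\sqrt{v_0hR}}\sum_j\Big(\varphi_{k_j}(\zeta_j)-\frac{k_j}{\sqrt{2\pi}}\Big),\qquad v_0=1-\frac1\pi .$$

By Lemma B.1(a,b), the pair $(U_+,U_-)$ is Gaussian with means $1+o(1)$ and covariances $\frac{\delta^2}{\beta^2}(2\cdot\mathbb 1[k=k']+\beta+o(1))$. In particular,

$$\operatorname{Var}S=\frac{1+o(1)}{2R},\qquad \operatorname{Var}U_k=\frac{1+o(1)}{2\rho R}. \tag{15}$$

Let $\kappa_1=\sqrt h\,(R\log n)^{-1/4}$. Note that $\sqrt{h/R}\ll\kappa_1\ll\sqrt{h/\log n}$.

**Case 1: $\vartheta\gtrsim1$ and $\kappa\lesssim\kappa_1$.** Here $\mathsf{OA}=0$ eventually, because $\Lambda\to\infty$. For any matrix $E$ independent of $\xi$, Gaussian concentration gives

$$\|EA^\top\xi\|\le C\big(\beta\|E\|/\sqrt n+\|E\|_F/\sqrt d\big). \tag{16}$$

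We used $\|A^\top\mu\|\le C\beta/\sqrt n$ and $\sqrt{R/d}\asymp\beta/\sqrt n$. For $E=\mathbf C-\bar{\mathbf C}$, the right side is $o(b\sqrt h)$ by Lemma 4.1.

The $j$th entry of $\bar{\mathbf C}A^\top\xi$ is $T_{k_j}$, where $T_k=\frac\beta2(c_{\rm own}U_k+c_{\rm opp}U_{-k})$. We have $|T_k|\le Cb$ and $T_++T_-=2bS$. Since $\varphi_\pm$ are 1-Lipschitz, (3) gives

$$\frac{f(x)}{\kappa\|\xi\|}=\frac1h\sum_j\nu_j(0)\varphi_{k_j}(\zeta_j)+\frac1h\sum_j\big[\varphi_{k_j}(\zeta_j+T_{k_j})-\varphi_{k_j}(\zeta_j)\big]+o(b).$$

By Lemma B.2(b), the first term is $\sqrt{v_0R/h}\,(H+o(1))$. By Lemma B.2(c), the second is $\frac12\int_{-T_-}^{T_+}\Phi+o(b)$. So, for some $|T|\le Cb$,

$$\frac{f(x)}{\kappa\|\xi\|}=b\big(\Phi(T)S+o(1)\big)+\sqrt{v_0R/h}\,\big(H+o(1)\big). \tag{17}$$

If $\vartheta\asymp1$, then $\Phi(T)\asymp1$. The last term is $o(1)$, since $|H|\le2$ by Lemma B.3. For each $\epsilon>0$, the error event lies between $\{S\le-\epsilon\}$ and $\{S\le\epsilon\}$. Hence $-R^{-1}\log\mathcal E\to1$, and also $N\to0$.

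If $\vartheta\to\infty$, then $b\,\Phi(T)=(1+o(1))/\vartheta$. The error event lies between the two half-planes $\{S+\sqrt NH\le\pm\epsilon\sqrt{1+N}\}$. By Lemma B.3, $-R^{-1}\log\mathcal E$ is, up to $o(1)$, the squared distance from $(1,0)$ to $\{S+\sqrt NH\le0\}$. This squared distance is $1/(1+N)=1-\mathsf{OF}$.

**Case 2: $\kappa\gg\kappa_1$.** This case arises only when $d\gg n^2$, and here $N\to\infty$. By Lemma 4.2, $\|c_j\|_n$ and $\nu_j-\nu_j(0)$ are $o(\sqrt{R/h})$. Applying (16) to $E=\mathbf C$ gives $f(x)=\kappa\|\xi\|\sqrt{v_0R/h}\,(H+o(1))$. By Lemma B.3, $\mathcal E=e^{-o(R)}$, as claimed.

**Case 3: $\vartheta\to0$.** Here $\mathsf{OF}\to0$. Let $\theta=\lim\vartheta\Lambda/2\in[0,\infty]$. We must show that

$$-R^{-1}\log\mathcal E=\min\{1,\rho(1+\theta)^2\}+o(1).$$

By Lemma 4.3 and $\Lambda\ll\sqrt R$, we have $\Lambda/b_j\to\theta$ uniformly in $j$. The Gaussian variable $\langle c_j-\tau_j1_{k_j},A^\top\xi\rangle$ has mean $o(b_j)$ and standard deviation $o(b_j/\sqrt R)$. Since $\log h\ll R$, a union bound gives

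$$\langle Ac_j,\xi\rangle=b_j\big(U_{k_j}+o(1)\big)\quad\text{for all }j. \tag{18}$$

*Lower bound: all positive neurons are inactive.* Suppose $\lim\rho(1+\theta)^2<1$, and fix a small $\epsilon>0$. Put

$$\upsilon=-(1+\theta+3\epsilon)\frac{\bar a_+}{\|\bar a_+\|^2},\qquad \mathcal K=\big\{z:|\langle\bar a_+,z\rangle|\le\epsilon,\ |\langle g_j,z\rangle|\le\Lambda\nu_j(0)\ \text{for all }j\big\}.$$

Let $z\sim\mathcal N(0,\mathbf I/d)$. Šidák's inequality and $h\Phi(-\Lambda)\le R/\Lambda$ give

$$\Pr(z\in\mathcal K)\ge\tfrac12\big(1-2\Phi(-\Lambda)\big)^h=e^{-o(R)}.$$

Since $\mathcal K$ is symmetric, a change of variables and (15) give

$$\Pr(z\in\upsilon+\mathcal K)=e^{-d\|\upsilon\|^2/2}\,\mathbb E\big[\cosh(d\langle\upsilon,z\rangle)\mathbb 1_{\mathcal K}(z)\big]\ge e^{-\rho R(1+\theta+3\epsilon)^2-o(R)}.$$

Both $\|\mu\|$ and $\|\upsilon\|$ are $O(n^{-1/2})$, so $\langle g_j,\mu+\upsilon\rangle=o(1)$ by Lemma B.1(c). For $\xi\in\mu+\upsilon+\mathcal K$, we therefore have $\langle g_j,\xi\rangle\le b_j(\theta+o(1))$ and $U_+\le-\theta-\epsilon$. By (18), every positive neuron is inactive, so $f(x)\le0$. Subtracting the negligible event and letting $\epsilon\to0$,

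$$\mathcal E\ge e^{-\rho R(1+\theta)^2-o(R)}. \tag{19}$$

*Upper bound in case (b) of Lemma 4.3.* Here $\theta=0$ and $|\zeta_j|\le C\sqrt R=o(b_j)$. Hence

$$\langle g_j+Ac_j,\xi\rangle=b_j\big(U_{k_j}+o(1)\big)\quad\text{for all }j. \tag{20}$$

So $f(x)>0$ whenever $U_\pm\ge\epsilon$. By (15), this matches (19).

*Upper bound in case (a).* Put $\Sigma_k(a)=\sum_{j\in J_k}(k\zeta_j+a)_+$. By (18) and monotonicity, $f(x)$ is a positive multiple of

$$(1+o(1))\,\Sigma_+\big(b(U_++o(1))\big)-(1+o(1))\,\Sigma_-\big(b(-U_-+o(1))\big). \tag{21}$$

Suppose $S\ge\epsilon$ and $U_+\ge\epsilon-\theta$. Let $a=b(U_+-\epsilon/4)$ and $a'=b(U_+-\epsilon/2)$. The first argument in (21) is at least $a$, and the second is at most $a'$.

We have $a'\ge2-\Lambda$, because $\Lambda/b\to\theta$, $b\to\infty$ and $|U_+|\le C$. So Lemma B.2(c) applies at $a$ and $a'$, with $\psi(a)=\int_{-\infty}^a\Phi$. The Mills ratio bound $\psi(a)\le(1+(a)_+)\Phi(a)$ gives

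$$\log\frac{\psi(a)}{\psi(a')}\ge\frac{b\epsilon/4}{1+Cb}\ge c\epsilon .$$

Hence $f(x)>0$. We conclude that

$$\mathcal E\le\Pr(S<\epsilon)+\Pr(U_+<\epsilon-\theta)+O(e^{-2R}),$$

and (15) gives the required upper bound as $\epsilon\to0$.

*Remaining lower bound in case (a).* If $U_\pm\le-\epsilon$, the first sum in (21) is $O(h)$ and the second is at least $c\epsilon bh$. So $f(x)<0$. Integrating the Gaussian density of $(U_+,U_-)$ near $(-2\epsilon,-2\epsilon)$ shows that this event has probability at least $e^{-(1+2\epsilon)^2R-o(R)}$. Thus $\mathcal E\ge e^{-(1+o(1))R}$. Together with (19), this completes the proof. ∎

### A.6 Proof of Corollary 4.5

The window in part 1, and all of part 2, follow from (2). Part 3 follows from (15) and (20), because the effective predictor is a positive combination of the vectors $g_j+Ac_j$ with $j\in J_+$.

For optimality we use the standard Bayesian argument. Draw $s$ uniformly from the sphere. The posterior probability of a test label $y$ is proportional to

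$$\int\exp\Big(\big\langle s,\textstyle\sum_iy_ix_i+yx\big\rangle/\sigma^2\Big)\,ds,$$

which increases with $\|\sum_iy_ix_i+yx\|$. So $\operatorname{sgn}\langle\sum_iy_ix_i,x\rangle$ minimizes the average risk. Its error is $\Pr(S\le0)$, which by (15) is $e^{-(1+o(1))R}$ with probability tending to one. ∎

### A.7 Proof of Proposition 4.6

Lemmas 4.1–4.3 and equations (15), (18) and (20) do not use $h\gg R$.

Suppose $\vartheta\to0$. Repeat the proof of (19) with $\Lambda$ replaced by $1$ and $\theta=0$. Now $\Pr(z\in\mathcal K)\ge e^{-Ch}=e^{-o(R)}$, so $\mathcal E\ge e^{-(1+o(1))\rho R}$. When $\vartheta\ll R^{-1/2}$, (20) gives the matching upper bound.

Suppose $\vartheta\gtrsim1$. Lemma 4.1 (if $\kappa$ is bounded) or Lemma 4.2 gives $\|c_j\|_n=O(1/\beta)$. Thus $\|A\mathbf C^\top\|=O(\sqrt{hd/R})=o(\sqrt d)$. By Lemma B.1(b,c), the Gaussian vector $(\langle g_j+Ac_j,\xi\rangle)_j$ has covariance $\mathbf I+o(1)$ in spectral norm, and its mean has entries $O(1)$. Its density is therefore at least $e^{-Ch}$ on $[-1,0]^h$, where $yf(x)\le0$. Hence $\mathcal E\ge e^{-o(R)}$. ∎

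## Appendix B. Technical Lemmata and Known Results

We use the following standard results.

- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. For $n\le d$, the singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.
- **DKW inequality.** The empirical CDF of $n$ i.i.d. variables is uniformly within $\epsilon$ of their CDF with probability at least $1-2e^{-2n\epsilon^2}$.
- **Šidák's inequality** (Šidák, 1967). A centered Gaussian vector satisfies $\Pr(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le t_j)$.
- **Gärtner–Ellis theorem** (Dembo & Zeitouni, 1998, Theorem 2.3.6). Suppose $R^{-1}\log\mathbb Ee^{R\langle t,Z\rangle}$ converges for every $t$ to a finite differentiable function. Then $Z$ satisfies a large deviation principle at speed $R$, and its rate is the Legendre transform of that function.

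**Lemma B.1.** *With probability tending to one, the following hold for all $i,j,k$, with deterministic $o(\cdot)$ bounds.*

- (a) *$n_k/n=\frac12+O(n^{-1/3})$, $|J_k|/h=\frac12+o(1)$, and $\sum_jk_j=o(\sqrt{hR})$.*
- (b) *$\|\Delta\|\le C\delta$, $\|\Delta1_k\|_\infty=o(\beta)$, and $\|A^\top\mu-\frac\beta n1\|\le C/\sqrt d$.*
- (c) *$\nu_j(0)=1+o(n^{-1/2})$ and $\|G_j\|_n\le C$. Also $|\langle g_j,e\rangle|\le2\sqrt{\log h}\,\|e\|$ for $e\in\{\mu,A1_+,A1_-\}$. If $h\ll d$, all singular values of $[g_1,\dots,g_h]$ are $(1+o(1))\sqrt d$.*
- (d) *The empirical CDFs of $(G_{ji})_{i\in I_k}$ and of $(G_{ji})_{j\in J_k}$ are uniformly within $o(1)$ of $\Phi$.*
- (e) *The matrices $E_a=(\mathbb 1[G_{ji}\le a]-\Phi(a))_{ji}$ satisfy $\sup_a\|E_a\|=o(\sqrt{nh})$.*
- (f) *$\|m(0)\|_\infty\le C\kappa\sqrt{\log n/h}$ for every $\alpha$.*

*Proof.* The families $(a_i)$, $(y_i)$, $(g_j)$ and $(k_j)$ are independent. Part (a) follows from Chebyshev's inequality.

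(b) Write $A=\mu1^\top+\Xi$, where $\Xi$ has independent $\mathcal N(0,1/d)$ entries and $\|\mu\|^2=\beta/n$. Then

$$\Delta=\Xi^\top\Xi-\mathbf I+1\mu^\top\Xi+\Xi^\top\mu1^\top .$$

Gaussian concentration gives $\|\Xi^\top\Xi-\mathbf I\|\le C\delta$ and $\|\Xi^\top\mu\|\le2\sqrt{\beta/d}$. These imply the first and third claims. Conditioning on the $i$th column of $\Xi$ and taking a union bound gives $\|\Delta1_k\|_\infty\le C\delta\sqrt{\log n}=o(\beta)$.

(c) Use Gaussian concentration and union bounds, with $\log h\ll n$ and $\log h\ll R\lesssim d/n$.

(d) Given the data, each column of $(G_{ji})$ is i.i.d. $\mathcal N(0,K_{ii})$, with $K_{ii}=1+o(1)$. So DKW and $\log n\ll h$ handle the columns.

For the rows, write $G_j=K^{1/2}\tilde G_j$ with $\tilde G_j$ standard Gaussian. DKW and $\log h\ll n$ give the claim for $\tilde G_j$. Since $\|K^{1/2}-\mathbf I\|_F\le\beta+C\delta\sqrt n$, Gaussian concentration gives $\max_j\|G_j-\tilde G_j\|_n=o(1)$. As $\Phi$ is Lipschitz, the claim transfers to $G_j$.

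(e) For fixed $a$, the rows of $E_a$ are independent and have entries bounded by $1$. Products of two distinct entries in a row have mean $o(1)$, because $\max_{i,l}|(K-\mathbf I)_{il}|=o(1)$. Hence

$$\mathbb E\|E_a\|^4\le\mathbb E\|E_a^\top E_a\|_F^2\le nh^2+n^2\big(h+o(h^2)\big)=o(n^2h^2).$$

By (d), $\|E_a-E_{a'}\|_F^2\le Cnh(|\Phi(a)-\Phi(a')|+o(1))$. Finite grids therefore give uniformity in $a$.

(f) Given the data and $\mathsf W$, $m_i(0)/\kappa$ is a linear form in the independent signs $k_j$. With high probability its coefficients have squared norm $O(1/h)$ for every $i$. Apply Hoeffding's inequality and a union bound. ∎

**Lemma B.2.** *With probability tending to one, the following hold outside a negligible event in $\xi$. Parts (b) and (c) assume $h\gg R$.*

- (a) *$\|\xi\|=1+o(1)$, $|U_\pm|\le C$, and $\max_j|\zeta_j|\le C\sqrt R$.*
- (b) *$\sum_j\zeta_j^2\le2h$, and $\sum_j\nu_j(0)\varphi_{k_j}(\zeta_j)=\sqrt{v_0hR}\,(H+o(1))$.*
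- (c) *The empirical CDF of $(\zeta_j)_{j\in J_k}$ is uniformly within $o(1)$ of $\Phi$. Uniformly in $a\ge2-\Lambda$, we have $\Sigma_k(a)=(1+o(1))\frac h2\psi(a)$.*

*Proof.* By Markov's inequality, it suffices to bound each failure probability by $O(e^{-3R})$ jointly over $\xi$ and the initialization, on the event of Lemma B.1. Given $\xi$ and the signs, the $\zeta_j$ are i.i.d. standard normal. Part (a) and the first claim of (b) are then Gaussian tail bounds.

For the rest of (b), write

$$\sum_j(\nu_j(0)-1)\varphi_{k_j}(\zeta_j)=\sum_jk_j(\nu_j(0)-1)\big(\langle\mathsf W_j,\xi\rangle/\|\xi\|\big)_+ .$$

The coefficients of the signs $k_j$ do not depend on the signs, and have norm $o(\sqrt h)$. Hoeffding's inequality bounds the sum by $o(\sqrt{hR})$ with the required probability. Lemma B.1(a) accounts for the centering in $H$.

For (c), let $p_0=\Phi(1-\Lambda)$. Then $p_0\to0$ and $hp_0/R\gtrsim e^\Lambda/\Lambda\to\infty$. Let $F_k(a)$ be the fraction of $j\in J_k$ with $k\zeta_j+a>0$, and put $\epsilon=(R/(hp_0))^{1/4}$.

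Apply the multiplicative Chernoff bound with relative error $\epsilon$ at the points where $\Phi(a)=p_0(1+\epsilon)^l$, $l\ge0$. The failure probabilities sum to $O(e^{-c\epsilon^2hp_0})=O(e^{-3R})$. By monotonicity, $F_k(a)=(1+O(\epsilon))\Phi(a)$ for all $a\ge1-\Lambda$. This implies the first claim.

Next, $\mathbb E\exp((\zeta_j+1-\Lambda)_+)\le1+2p_0$ for large $\Lambda$. So $\Sigma_k(1-\Lambda)\le3hp_0$, except with probability $e^{-hp_0}$. Finally,

$$\Sigma_k(a)=\Sigma_k(1-\Lambda)+|J_k|\int_{1-\Lambda}^aF_k,\qquad \psi(1-\Lambda)\le p_0=o\big(\psi(2-\Lambda)\big),$$

which gives the second claim. ∎

The last lemma shows that, even for a fixed initialization, the initial function acts as independent Gaussian noise. Its proof combines a second moment bound with concentration, a device that goes back to Frieze (1990).

**Lemma B.3.** *Suppose $h\gg R$. There are events of probability tending to one with the following property. Along any sequence of outcomes in them, the law of $(S,H)$ over $\xi$ satisfies a large deviation principle at speed $R$ with rate $(S-1)^2+H^2$.*

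*Proof.* Fix data satisfying Lemma B.1(a,b), the signs, and real numbers $t_1,t_2$. Write

$$\mathbb E_\xi e^{R(t_1S+t_2H)}=\mathcal Z\cdot\mathbb E_\xi e^{Rt_1S},\qquad \mathcal Z=\mathbb E'_\xi e^{Rt_2H}.$$

Under $\mathbb E'$, we have $\xi\sim\mathcal N(\mu',\mathbf I/d)$. The mean $\mu'$ does not depend on $g=(g_j)$, and $\|\mu'\|\le\|\mu\|+O(\sqrt{R/d})=o(1)$. By (15), $R^{-1}\log\mathbb E_\xi e^{Rt_1S}\to t_1+t_1^2/4$.

Given $\xi$, the variable $Rt_2H$ is $\tilde t=t_2\sqrt{R/(v_0h)}=o(1)$ times a sum of $h$ independent, centered, sub-Gaussian terms of variance $v_0/2$. Expanding their log-moment generating functions gives

$$\mathbb E_g\mathcal Z=e^{Rt_2^2/4+o(R)}.$$

For two test points $\xi,\xi'$, the $j$th terms are 1-Lipschitz functions of standard Gaussians with correlation $\cos\angle(\xi,\xi')$. Their covariance is therefore at most $|\cos\angle(\xi,\xi')|$. The same expansion gives

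$$\mathbb E_g\mathcal Z^2\le e^{Rt_2^2/2+o(R)}\;\mathbb E'_{\xi,\xi'}\,e^{Ct_2^2R|\cos\angle(\xi,\xi')|}.$$

The cosine exceeds any fixed $\epsilon$ in absolute value with probability at most $e^{-c_\epsilon d}$, and $R\ll d$. So the last expectation is $e^{o(R)}$. By the Paley–Zygmund inequality,

$$\Pr\nolimits_g\big(\mathcal Z\ge\tfrac12\mathbb E_g\mathcal Z\big)\ge e^{-o(R)}.$$

On the other hand, $\log\mathcal Z$ is Lipschitz in $g$ with constant $|\tilde t|\sqrt h=O(\sqrt R)$. So it deviates from its mean by $\epsilon R$ with probability at most $2e^{-c\epsilon^2R}$, where $c$ depends on $t_2$. These two bounds force $\mathbb E_g\log\mathcal Z\ge\log\mathbb E_g\mathcal Z-o(R)$. Jensen's inequality gives $\mathbb E_g\log\mathcal Z\le\log\mathbb E_g\mathcal Z$. Hence, in probability,

$$R^{-1}\log\mathbb E_\xi e^{R(t_1S+t_2H)}\to t_1+\tfrac14(t_1^2+t_2^2).$$

A diagonal argument gives events of probability tending to one on which this convergence holds for all rational $(t_1,t_2)$. By convexity it then holds for all $(t_1,t_2)$, and the Gärtner–Ellis theorem finishes the proof. ∎
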